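\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dv}{div}

\title[Finite Bifurcation Models]{Finite Bifurcation Models: Exact Set-Valued Solvers That Escape Critical Slowing Down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bifurcation model iterates one weight-tied update, and its stable equilibria are meant to be the solutions of a problem that has several. Jore and Liu showed that a suitable update exists as an abstract function when the branches are locally Lipschitz, provided one discards the inputs where branches merge. We prove that for algebraic problems a finite network suffices, with no approximation error and no discarded input. Consider a semialgebraic solution map whose graph has a compact closure with finite fibers. It is represented by a continuous update if and only if it is lower semicontinuous, and the update can then be a finite gated ReLU network. From a Gaussian initialization, this network reaches mean error $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations, uniformly over all inputs, including folds, cusps and multiple roots. This speed requires a hidden state. When the state is the solution itself, we show that the optimal worst-case number of iterations for $\alpha$-H\"older solution maps is $\varepsilon^{1-1/\alpha}$, up to a logarithmic factor.
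\end{abstract}

\maketitle

\section{Introduction}

The stable states of a physical system and the roots of a polynomial both form a set $\cF(x)\subset\R^m$ that depends on an input $x\in K$. As $x$ moves, solutions are born, merge, exchange places and disappear. A solver for the whole family has to work at these bifurcation points, which are where classical iterations stall.

Jore and Liu \cite{JL} proposed to represent $\cF$ by the attractors of a weight-tied iteration
\begin{equation}\label{eq:iteration}
z_{t+1}=g(z_t,x),\qquad t=0,1,2,\ldots,
\end{equation}
with different initial states leading to different solutions. They call this a \emph{bifurcation model}. For finitely many globally defined, locally Lipschitz branches, they construct an update that is Lipschitz in $x$ for each fixed state and converges to a branch from almost every initialization. That update is defined through the nearest true solution. It is the identity at every input where the pattern of coinciding branches changes, and it comes with no uniform convergence rate. Approximating it by a network introduces an error that further iterations need not remove.

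This leaves three questions.
\begin{itemize}
\item[(Q1)] \textbf{Exactness.} Can a network with finitely many fixed weights have exactly the right attractors at every input?
\item[(Q2)] \textbf{Speed.} How many iterations are needed for a given accuracy, uniformly through the bifurcations?
\item[(Q3)] \textbf{State.} Does it matter whether the iteration acts on the solution alone, as in \cite{JL}, or carries hidden coordinates?
\end{itemize}
Our answers are as follows.
\begin{itemize}
\item \textbf{Exactness.} For semialgebraic problems with finitely many solutions, finite networks represent every solution map that a continuous iteration can represent. The only condition is that each solution persist under small changes of the input (Theorem~\ref{thm:main}).
\item \textbf{Speed.} The same network reaches error $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations. The bound does not depend on the distance of the input from a bifurcation.
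\item \textbf{State.} Without hidden coordinates, every Lipschitz update needs $\Omega(1/\varepsilon)$ iterations already for the scalar pitchfork and double well. We find the optimal exponent for every H\"older class of solution maps (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\end{itemize}

Four lines of earlier work are relevant. The first concerns the expressive power of equilibrium models \cite{BKK}. Liu, Ding, Osher and Yin \cite{LDOY} showed that regular contractive updates represent exactly the locally Lipschitz single-valued maps, and \cite{JL} extends the existence statement to several branches. Both results are nonparametric. Zhang, Cloninger, Li and Tian \cite{ZCLT} give an approximation theorem for networks that locate multiple steady states.

The second concerns networks that compute exactly. Recurrent and looped networks can simulate programs \cite{SS,Giannou}. The closest result to ours is due to Mis, Lassas and de Hoop \cite{MLH}, who evaluate bounded semialgebraic functions by a homotopy ODE. Like them, we encode semialgebraic sets by piecewise polynomials. These constructions run from a prescribed state to one output, and do not make the solution set the attractor set of the dynamics.

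The third is Smale's program on purely iterative algorithms \cite{Smale}. McMullen \cite{McMullen} proved that no complex rational iteration is generally convergent for polynomials of degree at least four. Shub and Smale \cite{ShubSmale} obtained general convergence for generic inputs by allowing complex conjugation. Renegar \cite{Renegar} approximates solutions of semialgebraic formulas quickly and without a condition number, using exact comparisons and divisions. A Lipschitz update has neither operation.

The fourth supplies ingredients for our proofs. Our bistable unit is a Schmitt trigger \cite{Schmitt}, and hysteresis is a familiar way around topological obstructions in hybrid control \cite{MST}. The proof of Theorem~\ref{thm:upper} combines Rantzer's density criterion \cite{Rantzer} with a variant of Lieberman's regularized distance \cite{Lieberman}. Related flows appear in gravitational allocation \cite{CPPR} and autonomous generative models \cite{Beckmann}.

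Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} applies them to concrete problems. The appendices contain the proofs of the three theorems.

\section{Theoretical Results}\label{sec:theory}

Throughout, $K\subset\R^d$ is compact and $\cF:K\rightrightarrows\R^m$ has finite nonempty values. A \emph{model} is a continuous map $g:\R^M\times K\to\R^M$ with $M\ge m$. Its \emph{output} $y_t$ consists of the first $m$ coordinates of the state $z_t$ in \eqref{eq:iteration}. A Lipschitz model is globally Lipschitz in $(z,x)$ jointly. A fixed point is \emph{attracting} if the iterates converge to it uniformly on a neighborhood. Equivalently, it is Lyapunov stable and attracts all nearby orbits.

\begin{definition}[Representation]
A model $g$ \emph{represents} $\cF$ if, for every $x\in K$,
\begin{itemize}
\item[(R1)] the outputs of the attracting fixed points of $g(\cdot,x)$ form exactly the set $\cF(x)$;
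\item[(R2)] Lebesgue-almost every initial state converges to an attracting fixed point.
\end{itemize}
Its error after $t$ iterations is
\[
\err_t(g)=\sup_{x\in K}\ \mathbb E\,\dist\bigl(y_t,\cF(x)\bigr),\qquad z_0\sim N(0,I_M).
\]
\end{definition}

By (R1), every solution is found with positive probability.

\subsection{Can a Finite Network Be an Exact Solver?}

By a \emph{network} we mean a finite composition of affine maps and gated ReLU units $(a,b)\mapsto a_+b$, where $a_+=\max(a,0)$ \cite{Shazeer}. Networks include all polynomials and are closed under sums, products, maxima and minima.

The obvious candidate for a polynomial problem is gradient descent. For the pitchfork energy $y^4/4-xy^2/2$, the update $y\mapsto y-\eta(y^3-xy)$ is a network with the right equilibria, but at $x=0$ its error decays like $t^{-1/2}$. This is classical critical slowing down \cite{Strogatz}. At a fold, gradient descent sends an open set of initial states to a point that is not a local minimizer. Many solution maps, moreover, are not given by an energy.

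Recall that a set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities.

\begin{definition}[Tame and lower semicontinuous maps]
The map $\cF$ is \emph{tame} if its graph is semialgebraic and the closure of its graph is compact with a finite fiber over each $x\in K$. It is \emph{lower semicontinuous} if $\dist(y,\cF(x'))\to0$ whenever $y\in\cF(x)$ and $x'\to x$.
\end{definition}

A typical tame map selects, by a semialgebraic rule, some solutions of a polynomial system whose solution sets are finite and uniformly bounded. The number of solutions may vary with $x$. The branches need not be locally Lipschitz or admit a continuous labeling.

\begin{theorem}[Exact finite solvers]\label{thm:main}
For a tame map $\cF$, the following are equivalent.
\begin{enumerate}
\item Some model represents $\cF$.
\item The map $\cF$ is lower semicontinuous.
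\item A Lipschitz network $g$ represents $\cF$, and there are $C,c>0$ such that
\[
\err_t(g)\le C\exp(-c\sqrt t\,)\qquad\text{for all }t\ge1 .
\]
\end{enumerate}
\end{theorem}

The network depends only on $\cF$, so greater accuracy costs only more iterations. A feed-forward network is piecewise polynomial and cannot even equal $\sqrt x$ on an interval. Some algebraic hypothesis is unavoidable: the isolated fixed points of a network form a semialgebraic set with finite fibers, so every map represented by a network is contained in a finite-valued semialgebraic map.

The proof, in Appendix~\ref{app:main}, has three parts. We first show that every tame lower semicontinuous map can be described by finitely many scalar two-state switches, whose parameters are continuous \emph{single-valued} semialgebraic functions of $x$. We then compute each parameter with a four-dimensional recurrent unit. The residuals available to a network may be far smaller than the true error. The unit therefore amplifies two residuals at different rates, chosen so that they meet at the scale of the error, and takes a step when they meet. Finally, we couple these units to the switches so that almost no orbit ends at a solution that has just disappeared.

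\subsection{Is the Hidden State Necessary?}

Call a model \emph{plain} if $M=m$. This is the setting of \cite{JL}. For $0<\alpha<1$, let
\[
\cF_\alpha(x)=\{\pm|x|^{\alpha-1}x\},\qquad x\in\R^m,\quad |x|\le1,\quad x_1\ge0,
\]
with $\cF_\alpha(0)=\{0\}$. This map is $\alpha$-H\"older in the Hausdorff distance, and it is tame when $\alpha$ is rational. For $m=1$ and $\alpha=1/2$ it is the pitchfork.

\begin{theorem}[Critical slowing down]\label{thm:lower}
In each case below, the bound holds for some $c>0$ and all $t\ge1$.
\begin{enumerate}
\item A plain Lipschitz model representing $\cF_\alpha$ has $\err_t\ge c\,t^{-\alpha/(1-\alpha)}$.
\item A plain Lipschitz model representing the local minimizers of the double well $y^4-2y^2+xy$, $|x|\le2.5$, has $\err_t\ge c/t$.
\item Any $L$-Lipschitz model representing $\cF_\alpha$, with $L\ge2$, has $\err_t\ge c\,L^{-t\alpha/(1-\alpha)}$.
\end{enumerate}
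\end{theorem}

By parts (1) and (2), the rate in Theorem~\ref{thm:main} is impossible without hidden coordinates, however large the update is. By part (3), its $O(\log^2(1/\varepsilon))$ iterations cannot be reduced to $o(\log(1/\varepsilon))$. The next theorem shows that the exponent in part (1) is optimal for the entire H\"older class.

\begin{theorem}[Optimal plain models]\label{thm:upper}
Let $0<\alpha\le1$. Suppose that the values of $\cF$ lie in the unit ball and that the Hausdorff distance between $\cF(x)$ and $\cF(x')$ is at most $H|x-x'|^\alpha$. Then a plain $C$-Lipschitz model represents $\cF$ and satisfies, for $t\ge2$,
\[
\err_t\le C\Bigl(\frac{\log t}{t}\Bigr)^{\alpha/(1-\alpha)}\quad(\alpha<1),
\qquad
\err_t\le C\exp(-ct)\quad(\alpha=1).
\]
The constants depend only on $m$, $\alpha$ and $H$.
\end{theorem}

This theorem is nonparametric and needs no algebraic structure. Its constants are independent of the input dimension and of the number of branches. For Lipschitz branches on a compact domain, it strengthens the representation theorem of \cite{JL} in the same state space: no input is excluded, the update is jointly Lipschitz, and convergence in mean is uniformly geometric. The unbounded branches allowed in \cite{JL} are outside our setting.

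\section{Exact Solvers for Concrete Problems}\label{sec:examples}

\begin{corollary}\label{cor:examples}
Let $K$ be compact and semialgebraic. Each map below is represented by a Lipschitz network with $\err_t\le C\exp(-c\sqrt t\,)$.
\begin{enumerate}
\item The local minimizers on $\R^m$ of $\sum_i y_i^4+P(y,x)$, where $P$ is a polynomial of degree at most three in $y$.
\item The spin configurations in $\{\pm1\}^m$ whose Ising energy, with couplings $x$, is strictly less than the ground energy plus a fixed tolerance $\tau>0$.
\item The complex roots of the monic polynomial of a fixed degree with coefficients $x$.
\end{enumerate}
\end{corollary}

\begin{proof}
All three graphs are semialgebraic, and all values are nonempty. In (1), the leading forms of the gradient equations are $4y_i^3$. Hence the critical points are uniformly bounded and finite in number for each $x$, so the map is tame. Every local minimizer is then strict, and a strict local minimizer has a nearby local minimizer after a small change of $x$. In (2), membership of each configuration is an open condition on $x$. In (3), the roots depend continuously on the coefficients. Theorem~\ref{thm:main} applies in each case.
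\end{proof}

\textbf{Which problems does this cover?}
Up to a positive factor, part (1) includes the double well of \cite{JL}, their relaxed Ising loss taken on all of $\R^m$, and the Allen--Cahn energy on any fixed grid. Thus one finite network has exactly the locally minimizing discrete Allen--Cahn states as its stable outputs, for every forcing in a box.

\textbf{Can the tolerance in (2) be zero?}
Not if $K$ contains a level crossing, where a ground state ceases to be one under arbitrarily small changes of the couplings. Lower semicontinuity fails there, so no continuous model represents the set of exact ground states.

\section{Conclusions}

For tame problems, finite weight-tied networks have the full representational power of continuous iterations, and they converge faster than any power of $t$ uniformly through bifurcations. Models whose state is only the solution are limited, in the worst case, to a power law whose exponent is set by the H\"older regularity of the solution map.

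These are existence results in exact arithmetic. The networks may be very large, some solutions may have small basins, and we make no claim about training. Whether a finite network can always achieve $O(\log(1/\varepsilon))$ iterations remains open.

\begin{thebibliography}{99}

\bibitem{BKK} S. Bai, J. Z. Kolter and V. Koltun, \emph{Deep equilibrium models}, NeurIPS, 2019.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{CPPR} S. Chatterjee, R. Peled, Y. Peres and D. Romik, \emph{Gravitational allocation to Poisson points}, Ann. of Math. 172 (2010).

\bibitem{Giannou} A. Giannou et al., \emph{Looped transformers as programmable computers}, ICML, 2023.

\bibitem{JL} C. Jore and J. Liu, \emph{Bifurcation models: learning set-valued solution maps with weight-tied dynamics}, arXiv:2605.07277.

\bibitem{Beckmann} C.-K. Lee et al., \emph{Beckmann transport models: from autonomous flows to one-step maps}, arXiv:2608.01692.

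\bibitem{Lieberman} G. M. Lieberman, \emph{Regularized distance and its applications}, Pacific J. Math. 117 (1985).

\bibitem{LDOY} J. Liu, L. Ding, S. Osher and W. Yin, \emph{Expressive power of implicit models: rich equilibria and test-time scaling}, arXiv:2510.03638.

\bibitem{MST} C. G. Mayhew, R. G. Sanfelice and A. R. Teel, \emph{Quaternion-based hybrid control for robust global attitude tracking}, IEEE Trans. Automat. Control 56 (2011).

\bibitem{McMullen} C. McMullen, \emph{Families of rational maps and iterative root-finding algorithms}, Ann. of Math. 125 (1987).

\bibitem{MLH} S. D. Mis, M. Lassas and M. V. de Hoop, \emph{Semialgebraic neural networks: from roots to representations}, ICLR, 2025.

\bibitem{Rantzer} A. Rantzer, \emph{A dual to Lyapunov's stability theorem}, Systems Control Lett. 42 (2001).

\bibitem{Renegar} J. Renegar, \emph{On the computational complexity of approximating solutions for real algebraic formulae}, SIAM J. Comput. 21 (1992).

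\bibitem{Schmitt} O. H. Schmitt, \emph{A thermionic trigger}, J. Sci. Instrum. 15 (1938).

\bibitem{Shazeer} N. Shazeer, \emph{GLU variants improve Transformer}, arXiv:2002.05202.

\bibitem{ShubSmale} M. Shub and S. Smale, \emph{On the existence of generally convergent algorithms}, J. Complexity 2 (1986).

\bibitem{SS} H. T. Siegelmann and E. D. Sontag, \emph{On the computational power of neural nets}, J. Comput. System Sci. 50 (1995).

\bibitem{Smale} S. Smale, \emph{On the efficiency of algorithms of analysis}, Bull. Amer. Math. Soc. 13 (1985).

\bibitem{Strogatz} S. H. Strogatz, \emph{Nonlinear Dynamics and Chaos}, Addison-Wesley, 1994.

\bibitem{ZCLT} Y. Zhang, A. Cloninger, B. Li and X. Tian, \emph{A neural network kernel decomposition for learning multiple steady states in parameterized dynamical systems}, arXiv:2312.10315.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

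We use four standard facts from \cite[Chapters 2 and 9]{BCR}. In them, $D$ is compact and semialgebraic.
\begin{itemize}
\item[(F1)] Finitely many semialgebraic sets admit a compatible cylindrical cell decomposition. The set $D$ has a semialgebraic triangulation in which finitely many given semialgebraic subsets are unions of open simplices.
\item[(F2)] A continuous semialgebraic function on $D$ has a continuous semialgebraic extension to the ambient space.
\item[(F3)] (\L ojasiewicz inequality.) If $f_1,f_2$ are continuous and semialgebraic on $D$, and $f_1$ vanishes wherever $f_2$ does, then $|f_1|^j\le C|f_2|$ for some $j\in\mathbb N$ and $C>0$.
\item[(F4)] (Finiteness theorem.) An open semialgebraic set has the form $\bigcup_i\bigcap_j\{P_{ij}>0\}$ with finitely many polynomials $P_{ij}$. Hence each relatively open semialgebraic subset of $D$ is the positivity set in $D$ of a network $(\max_i\min_jP_{ij})_+$.
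\end{itemize}
For $r\ge0$, write $[w]_r=\max(-r,\min(w,r))$. The constants $C,c>0$ may change from line to line and never depend on the input $x$.

\subsection{Necessity of lower semicontinuity}\label{app:necessity}

Suppose that $g$ represents $\cF$, and let $y\in\cF(x)$ be the output of an attracting fixed point $z$. For every small closed ball $B$ centered at $z$, some iterate $g^N(\cdot,x)$ maps $B$ into its interior. The same is true for all $x'$ near $x$. By (R2), some point of $B$ converges under $g(\cdot,x')$ to an attracting fixed point, which must lie in $B$. By (R1), $\dist(y,\cF(x'))$ is at most the radius of $B$. This proves (1)$\Rightarrow$(2). Since (3)$\Rightarrow$(1) is trivial, it remains to prove (2)$\Rightarrow$(3).

\subsection{Encoding the solutions by switches}

A \emph{switch} is a pair $p,q:K\to[0,\infty)$ of continuous semialgebraic functions, and its \emph{amplitude} is $s=p+q$. The sign $+$ is \emph{allowed} at $x$ if $p(x)>0$ or $s(x)=0$. The sign $-$ is allowed if $q(x)>0$ or $s(x)=0$. At least one sign is always allowed. A pattern of signs for several switches is allowed if each of its entries is.

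\begin{lemma}[Encoding]\label{lem:encoding}
Let $\cF$ be tame and lower semicontinuous. There are switches $(p_i,q_i)$, $1\le i\le r$, and continuous semialgebraic maps $b_\omega:K\to\R^m$, $\omega\in\{\pm1\}^r$, such that for every $x$,
\begin{gather}
\cF(x)=\{b_\omega(x):\omega\text{ is allowed at }x\},\label{eq:E1}\\
\|b_\omega(x)-b_{\omega'}(x)\|_\infty\le\sum_{i:\,\omega_i\ne\omega_i'}s_i(x)\qquad\text{for all }\omega,\omega'.\label{eq:E2}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Step 1: Sheets.}
Let $\Gamma$ be the graph of $\cF$. By (F1), identify $K$ with a finite simplicial complex with the following property. Over each open simplex, $\overline\Gamma$ is a finite disjoint union of graphs of continuous semialgebraic maps, each contained in $\Gamma$ or disjoint from it. Call the maps of the first kind the \emph{sheets} of that simplex.

Each sheet extends continuously to the closed simplex. Indeed, its cluster set at a boundary point is a nested intersection of compact connected sets, so it is connected. It also lies in a finite fiber of $\overline\Gamma$, so it is a single point. The extension is semialgebraic, because its graph is the closure of a semialgebraic set.

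If $\sigma$ is a face of $\tau$, then every sheet $h$ of $\sigma$ is the restriction of a sheet of $\tau$. To see this, approach a point $x$ of the open simplex $\sigma$ from the open simplex $\tau$. Lower semicontinuity gives a sheet $h'$ of $\tau$ with $h'(x)=h(x)$. The graphs that make up $\overline\Gamma$ over the connected open simplex $\sigma$ are disjoint, so $h'=h$ on $\sigma$. Fix one such extension for each triple $(\sigma,h,\tau)$. We include the empty simplex, with one empty sheet, which extends because $\cF$ has nonempty values.

\textbf{Step 2: Switches.}
Let $V$ be the vertex set, let $\xi_v(x)$ be the barycentric coordinates, and let $\sigma(x)=\{v:\xi_v(x)>0\}$. For each pair of distinct vertices $v,w$, introduce a \emph{comparison switch}
\[
p=(2\xi_v-\xi_w)_+,\qquad q=(2\xi_w-\xi_v)_+.
\]
Its sign $+$ means that $v$ beats $w$, and its sign $-$ means that $w$ beats $v$. Its amplitude vanishes exactly when $\xi_v=\xi_w=0$. For each nonempty simplex $\sigma$ and each sheet $h$ of $\sigma$, introduce a \emph{sheet switch}
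\[
p=\min_{v\in\sigma}\xi_v,\qquad q=1.
\]
Fix an order on the vertices and an order on the sheet switches.

\textbf{Step 3: Decoding a pattern.}
Given $\omega$, let $(\sigma_\omega,h_\omega)$ label the first sheet switch with sign $+$, or the empty sheet if there is none. Rank the vertices by decreasing number of wins, breaking ties by the fixed order. Let $K_\omega$ be the set of $x$ such that $\sigma(x)\cup\sigma_\omega$ is a simplex and $2\xi_v(x)\ge\xi_w(x)$ whenever $v$ beats $w$. This set is compact and semialgebraic, and it contains every $x$ at which $\omega$ is allowed.

For $x\in K_\omega$, add the vertices of $\sigma(x)\setminus\sigma_\omega$ to $\sigma_\omega$ one at a time in rank order. Extend $h_\omega$ at each step by the fixed choice of Step~1. Let $\phi_\omega(x)$ be the value at $x$ of the resulting sheet.

If $x\in K_\omega$, every vertex in $\sigma(x)$ beats every vertex outside it. The former therefore have at least $|V|-|\sigma(x)|$ wins, and the latter have fewer. Thus $\sigma(x)$ is an initial segment of the ranking. The chains of extensions for the various $x\in K_\omega$ are consequently initial parts of one longest chain. So $\phi_\omega$ is the restriction of a single sheet, and it is continuous.

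If $\omega$ is allowed at $x$, then $\sigma_\omega\subset\sigma(x)$, so $\phi_\omega(x)\in\cF(x)$. Conversely, let $h$ be a sheet of $\sigma(x)$. Give the sign $+$ to its switch, the sign $-$ to all other sheet switches, and allowed signs to the comparison switches. This pattern is allowed at $x$, and $\phi_\omega(x)=h(x)$.

\textbf{Step 4: Gluing.}
Suppose that $x\in K_\omega\cap K_{\omega'}$ and that $\omega,\omega'$ agree at every switch with $s_i(x)>0$. They then have the same starting sheet and give the same number of wins to each vertex of $\sigma(x)$. Hence $\phi_\omega(x)=\phi_{\omega'}(x)$. The formula
\[
\phi\bigl(x,(\omega_is_i(x))_i\bigr)=\phi_\omega(x),\qquad x\in K_\omega,
\]
therefore defines a continuous semialgebraic map on a finite union of compact semialgebraic sets. Extend it by (F2), and put $b_\omega(x)=\phi(x,(\omega_is_i(x))_i)$ for all $x\in K$. Then \eqref{eq:E1} holds.

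If $\omega$ and $\omega'$ differ only at $i$, then $b_\omega-b_{\omega'}$ vanishes wherever $s_i$ does. By (F3), $\|b_\omega-b_{\omega'}\|_\infty\le C(p_i^{1/j}+q_i^{1/j})$, with $C$ and $j$ common to all such pairs. Replace $p_i,q_i$ by $Cp_i^{1/j},Cq_i^{1/j}$, keeping the maps $b_\omega$. The allowed patterns do not change, and \eqref{eq:E2} follows by changing one sign at a time.
\end{proof}

\subsection{A self-timed scalar solver}

\begin{proposition}\label{prop:solver}
Let $f:K\to[0,1]$ be continuous and semialgebraic. There is a Lipschitz network with state $(y,a,v,u)\in\R^4$ that has the following properties for every $x\in K$.
\begin{enumerate}
\item The point $(f(x),0,0,0)$ is a Lyapunov stable fixed point and attracts every orbit.
\item Fix $y_0,a_0,u_0$ and $k\ge1$. For all $v_0$ outside a set of measure $C2^{-k/2}$,
\[
|y_t-f(x)|\le C\exp(-c\sqrt k\,)\qquad\text{for all }t\ge k.
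\]
\end{enumerate}
\end{proposition}

Put $e(y,x)=f(x)-y$ on $D=[0,1]\times K$. A network cannot compute $e$ in general, but a ratio of networks determines its size.

\begin{lemma}[Size of the error]\label{lem:size}
There are $N\in\mathbb N$ and nonnegative networks $P_+,P_-,Q$ with the following properties on $D$. The function $P_\pm$ is positive exactly where $\pm e>0$, and $Q$ is positive exactly where $e\ne0$. With $P=P_++P_-$,
\[
C^{-1}|e|^N\le P/Q\le C|e|^N\qquad\text{where }e\ne0.
\]
\end{lemma}

\begin{proof}
Describe the graph of $e$ by sign conditions on finitely many polynomials $\sum_{j\le n}c_j(y,x)T^j$. At each point of $D$, one of them is a nonzero polynomial in $T$ that vanishes at $T=e$. Otherwise the fiber of the graph would contain an interval. If $e\ne0$, the two largest of the numbers $|c_je^j|$ are nonzero and within a factor $n$ of each other. So $|e|^{j-i}$ is within a factor $n$ of $|c_i/c_j|$ for some $i<j$.

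Take $N=2\cdot n!$. Raising these ratios to even powers gives finitely many pairs of nonnegative polynomials $P_\nu,Q_\nu$ such that the relatively open semialgebraic sets
\[
O_\nu^\pm=\{\pm e>0,\ \ C^{-1}Q_\nu e^N<P_\nu<CQ_\nu e^N\}
\]
cover $\{\pm e>0\}$. By (F4), choose networks $\chi_\nu^\pm\ge0$ with positivity sets $O_\nu^\pm$. Put $P_\pm=\sum_\nu\chi_\nu^\pm P_\nu$ and $Q=\sum_\nu(\chi_\nu^++\chi_\nu^-)Q_\nu$.
\end{proof}

\textbf{The signals.}
Multiply $Q$, and then $P_\pm$, by small constants. We can arrange that $P$ and $Q$ are at most $1$ and $1$-Lipschitz in $y$ on $D$, and that
\[
E:=(P/Q)^{1/N}\qquad\text{satisfies}\qquad c_0|e|\le E\le10^{-3}|e|
\]
for some $c_0\in(0,10^{-3}]$. Put $E=0$ where $e=0$. Let $\eta=c_0/100$, let $\lambda\ge3$ be a large integer with $N\mid\lambda-1$, and let $\Lambda=2^\lambda$. Define
\[
A=\eta P^2Q^2,\qquad U=\operatorname{sign}(e)A,\qquad B=A^\lambda E^{1-\lambda}.
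\]
These are networks, since $U=\eta(P_+-P_-)PQ^2$ and $B=\eta^\lambda P^{2\lambda-j}Q^{2\lambda+j}$ with $j=(\lambda-1)/N$. They have the following properties.
\begin{itemize}
\item[(S1)] $B\le A\le\eta E$, because $P\le P^{1/N}\le E$.
\item[(S2)] $A\ge E^{\lambda-1}$, or equivalently $B\ge A^{\lambda-1}$. This holds for large $\lambda$ by (F3) and $E\le10^{-3}|e|$.
\item[(S3)] $A$, $U$ and $B$ are $1$-Lipschitz in $y$.
\item[(S4)] Moving $y$ by at most $4A$ changes $A$ and $E$ by factors in $[1/1.1,\,1.1]$, because the relative changes of $P$ and $Q$ are at most $4\eta$.
\end{itemize}

\textbf{The update.}
First project $y$ and $a$ onto $[0,1]$ and replace $v$ by $|v|$. Then compute
\[
\ell=\min\{a,(2a-v)_+\},\qquad \bar y=\Pi_{[0,1]}\bigl(y+[u]_{a-\ell}\bigr),
\]
where $\Pi$ denotes projection. Evaluate $A,B,U$ at $(\bar y,x)$, put $\gamma=(3A-a)_+$, and set
\begin{equation}\label{eq:solver}
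\begin{aligned}
y^+&=\bar y+4U, & a^+&=\min\{1,\ 2\ell+[A]_\gamma\},\\
u^+&=2[u]_\ell+[U]_\gamma,\qquad & v^+&=\Lambda\min\{v,\ell\}+\ell^{\lambda-1}+[B]_\gamma .
\end{aligned}
\end{equation}
Only bounded quantities are multiplied together, so this network is globally Lipschitz. The term $4U$ moves $y$ toward $f(x)$ without passing it. The preliminary projections therefore act only in the first step.

Call a step a \emph{charge} if $v\le a$, a \emph{partial release} if $a<v<2a$, and a \emph{reset} if $v\ge2a$. In these cases $\ell$ equals $a$, $2a-v$ and $0$, respectively. The cases overlap only at $a=v=0$. A partial release with $\gamma=0$ is followed by a reset, because then $v^+\ge\Lambda\ell\ge2a^+$. We write $A_t,B_t,E_t$ for the values at $\bar y$ in step $t$.

\begin{lemma}[Cycles]\label{lem:cycle}
Suppose that a reset occurs, and let $e_*=e(\bar y,x)$ in that step. Then $t$ steps later, for every $t\ge1$, the state is within $C\min\{|e_*|,\exp(-c\sqrt t\,)\}$ of $(f(x),0,0,0)$.
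\end{lemma}

\begin{proof}
If $e_*=0$, the next state is the fixed point. By symmetry, assume $e_*>0$. Number the reset as step $-1$, and write $A_*,B_*,E_*$ for its signals. Then
\[
v_0\le a_0=u_0\le A_*,\qquad v_0\le B_*.
\]
Let $T\ge1$ be the first time at which $v_T>a_T$. We ignore the cap $a\le1$, since the bounds below show that it is inactive.

For $0\le t<T$, step $t$ is a charge, so $y$ moves only by $4A_t$. The error stays positive, $u_{t+1}=a_{t+1}$, and
\[
a_{t+1}=2a_t+[A_t]_{\gamma_t},\qquad v_{t+1}=\Lambda v_t+a_t^{\lambda-1}+[B_t]_{\gamma_t}.
\]
By (S4), $A_t$ is within a factor $1.1^{t+1}$ of $A_*$, and $B_t$ is within a factor $1.21^{\lambda(t+1)}$ of $B_*$. Also $\gamma_0\ge3A_0-A_*\ge A_0\ge B_0$, so $a_1\ge A_0$ and $v_1\ge B_0$. Summing geometric series, and using (S2) for the terms $a_t^{\lambda-1}$, gives
\[
\frac13\le\frac{a_t}{2^tA_*}\le3,\qquad 3^{-\lambda}\le\frac{v_t}{\Lambda^tB_*}\le3^\lambda\qquad(1\le t\le T).
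\]
Since $B_*=A_*^\lambda E_*^{1-\lambda}$, the number $(v_t/a_t)^{1/(\lambda-1)}$ is within a factor $9$ of $2^tA_*/E_*$. Hence $T$ is finite, and $T\ge2$ by (S1). Applying the comparison at times $T$ and $T-1$ gives
\begin{equation}\label{eq:meeting}
E_*/9\le2^TA_*\le18E_*,\qquad E_*/27\le a_T\le54E_*.
\end{equation}
The terms $4U$ in steps $-1,\dots,T-1$ add up to at most $12\cdot2^TA_*\le216E_*$.

If step $T$ is a reset, it adds $a_T$ to $y$ in forming $\bar y$. If it is a partial release, it adds $a_T-\ell$. In that case $3A_T\le3\eta e_*\le a_T$, so $\gamma_T=0$. Step $T+1$ is then a reset, which adds $2\ell$. In both cases, the total advance of $\bar y$ from step $-1$ to this new reset is at least $a_T$ and at most $216E_*+2a_T+4\eta e_*<e_*$.

The error at the new reset therefore lies in $(0,(1-c_0/27)e_*]$. By \eqref{eq:meeting} and (S2), the cycle lasts at most $C\log(2/e_*)$ steps. Throughout it, the state is within $Ce_*$ of the fixed point. For $0<\delta<1$, the error thus falls below $\delta$ after at most $C\log(2/\delta)$ cycles, each of length at most $C\log(2/\delta)$. This proves the lemma.
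\end{proof}

\begin{lemma}[First reset]\label{lem:reset}
If $\lambda$ is large enough, then for fixed $x,y_0,a_0,u_0$, the set of $v_0\in\R$ with no reset in steps $0,\dots,t$ has measure at most $4\cdot2^{-t}$.
\end{lemma}

\begin{proof}
It suffices to treat $v_0\ge0$. By (S3), the quantities $y^+,a^+,u^+$ and $[B]_\gamma$ are $C_1$-Lipschitz functions of the state in the maximum norm, for an absolute constant $C_1\ge1$. The term $\ell^{\lambda-1}$ is $3\lambda$-Lipschitz. Choose $\lambda$ so that $\Lambda/2-3\lambda-C_1\ge4C_1$.

Consider two states that both charge or both partially release, and whose differences in $y,a,u$ are at most $|\Delta v|/4$. The quantity $\min\{v,\ell\}$ equals $v$ in the first case and $2a-v$ in the second. Hence
\[
|\Delta v^+|\ge(\Lambda/2-3\lambda-C_1)|\Delta v|\ge4C_1|\Delta v|,
\]
and the new differences in $y,a,u$ are again at most $|\Delta v^+|/4$.

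Consequently, two orbits that differ initially only in $v_0$, and have the same sequence of $t$ charges and partial releases, satisfy $|\Delta v_t|\ge4^t|\Delta v_0|$. If step $t$ is not a reset, then $0\le v_t<2$. Each of the $2^t$ sequences therefore accounts for a set of diameter at most $2\cdot4^{-t}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solver}]
Part (2) follows from Lemma~\ref{lem:reset} with $t=\lfloor k/2\rfloor$ and Lemma~\ref{lem:cycle}.

For part (1), write $e_t=f(x)-y_t$. Call a step \emph{quiet} if it is not a reset and is either a charge or a partial release with $\gamma>0$. In a quiet step $|\bar y-y|\le3A_t$, so
\begin{equation}\label{eq:quiet}
|e_{t+1}|\le|e_t|-A_t.
\end{equation}
A step that is not quiet is a reset or is followed by one. In every step, $|u_{t+1}|$ and $v_{t+1}$ are at most $C(a_t+A_t)$.

\emph{Convergence.} An orbit with a reset converges by Lemma~\ref{lem:cycle}. Otherwise all steps are quiet. Then \eqref{eq:quiet} gives $A_t\to0$, and (S2) gives $e_t\to0$. Every run of charges ends, because $v$ becomes positive and is then multiplied by at least $\Lambda$ in each step. The variable $a$ is nondecreasing along such a run, and the run ends in a partial release with $a_t<3A_t$. Hence $a_t\to0$, and the orbit converges.

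\emph{Stability.} Start within $\delta$ of the fixed point. As long as the steps are quiet, \eqref{eq:quiet} gives $|e_t|\le\delta$ and $A_t\le\delta$. A quiet step with $a_t<3\delta$ has $a_{t+1}\le7\delta$. A quiet step with $a_t\ge3\delta$ is a charge with $\gamma=0$. If a maximal run of steps of the latter kind begins at time $t$, then $a_t\le7\delta$, and along the run
\[
a_{t+j}\le2^ja_t,\qquad v_{t+j}\ge\Lambda^{j-1}a_t^{\lambda-1}\qquad(j\ge1).
\]
A charge at time $t+j$ thus requires $(2^ja_t)^{\lambda-1}\le\Lambda a_t$. So the state stays within $C\delta^{1/(\lambda-1)}$ of the fixed point until the first step that is not quiet. A reset then occurs within two steps, and Lemma~\ref{lem:cycle} gives a bound of the same form for all later times.
\end{proof}

\subsection{Dynamics of one switch}

For numbers $p,q\ge0$ and $s=p+q$, consider the increasing map
\begin{equation}\label{eq:ideal}
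\zeta\mapsto\tfrac12\zeta+[\zeta+p-q]_s .
\end{equation}
It has slope $3/2$ on an interval of length $2s$ and slope $1/2$ elsewhere. Its attracting fixed points are $2s$ if $p>0$, $-2s$ if $q>0$, and $0$ if $s=0$. They are therefore the numbers $2\omega s$ with $\omega$ an allowed sign. We call these the \emph{allowed values}.

The network has only estimates $\hat p_t\to p$ and $\hat q_t\to q$. If $q=0<p$, the point $-2s$ is still fixed by \eqref{eq:ideal} and attracts from one side. We remove its basin with a slowly decaying bias. Let
\begin{equation}\label{eq:bias}
\bar\theta_t=\min\{|\theta_t|,\tfrac12\},\qquad \theta_{t+1}=\bar\theta_t-\bar\theta_t^{\,2},
\end{equation}
and define
\begin{equation}\label{eq:switch}
\zeta_{t+1}=\tfrac12\zeta_t+[\zeta_t+\hat\beta_t]_{\hat s_t},\qquad
\hat s_t=\hat p_t+\hat q_t,\qquad
\hat\beta_t=(1+\bar\theta_t)(\hat p_t-\hat q_t).
\end{equation}

\begin{lemma}[Switches settle]\label{lem:switch}
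Fix $C_2,c_2>0$. For all large $k$, with $\delta=\exp(-c_2\sqrt k\,)$, the following holds. Suppose that $\hat p_t,\hat q_t\in[0,C_2]$ converge to $p,q$ and are within $\delta/3$ of these limits for $t\ge k$. Suppose also that $|\theta_0|\ge\delta^{1/8}$. Then for every $\zeta_0\in[-2^k,2^k]$ outside a set of measure $C2^{-k}$, there is an allowed value $\zeta_*$ with
\[
|\zeta_t-\zeta_*|\le C\sqrt\delta\qquad\text{for all }t\ge9k.
\]
If $s=0$ or $s>\sqrt\delta$, then also $\zeta_t\to\zeta_*$. The constant $C$ and the threshold for $k$ depend only on $C_2$ and $c_2$.
\end{lemma}

\begin{proof}
We always have $|\zeta_{t+1}|\le|\zeta_t|/2+\hat s_t$. This gives $|\zeta_t|\le C$ for $t\ge k$, and it proves the lemma when $s\le\sqrt\delta$.

Assume $s>\sqrt\delta$ and, by symmetry, $p\ge q$. Then $2s$ is allowed. Put
\[
\beta_t=(1+\bar\theta_t)(p-q),\qquad \mu_t=s-\beta_t,\qquad w_t=\zeta_t+2s.
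\]
The sequence $\mu_t$ is nondecreasing and at most $2q$. For $t\ge k$ we have $|\hat s_t-s|\le\delta$ and $|\hat\beta_t-\beta_t|\le\delta$. Call the switch \emph{high} if $\zeta_t+\hat\beta_t\ge\hat s_t$ and \emph{low} if $\zeta_t+\hat\beta_t\le-\hat s_t$. In these two cases, respectively,
\begin{equation}\label{eq:contract}
|\zeta_{t+1}\mp2s|\le\tfrac12|\zeta_t\mp2s|+|\hat s_t-s|.
\end{equation}
A switch that is high at a time $t\ge k$ stays high, because
\[
\zeta_{t+1}+\hat\beta_{t+1}-\hat s_{t+1}\ge s/2+(\beta_{t+1}-\beta_t/2)-4\delta>0 .
\]

\textbf{Case 1: $\mu_{2k+1}\ge8\delta$.}
Then $q>0$, so $-2s$ is also allowed. A switch that is low at a time $t\ge2k+1$ stays low, because $w_t\le\mu_t+2\delta$ implies
\[
w_{t+1}\le\mu_t/2+2\delta\le\mu_{t+1}-2\delta.
\]
Each update is increasing with slope at least $1/2$. Its slope is $3/2$ on the bounded interval where the switch is neither high nor low. The initial values that are neither high nor low at every time from $2k+1$ to $8k$ therefore form an interval of length at most
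\[
C\,2^{2k+1}(2/3)^{6k-1}\le C2^{-k}.
\]
For all other initial values, \eqref{eq:contract} gives the conclusion.

\textbf{Case 2: $\mu_{2k+1}<8\delta$.}
Then $p-q\ge s/2$. From $1/\bar\theta_{t+1}\le1/\bar\theta_t+2$ we get
\[
\bar\theta_{2k}-\bar\theta_{2k+1}\ge(\delta^{-1/8}+4k)^{-2}\ge\delta^{1/3}.
\]
Hence $\mu_t\le8\delta-\delta^{5/6}/2\le-8\delta$ for $k\le t\le2k$. If the switch is not high at such a time, then
\begin{align*}
w_{t+1}-w_t&=\tfrac12|\zeta_t+\hat s_t+\hat\beta_t|+\tfrac12(\hat\beta_t-\hat s_t)\\
&\ge\tfrac12|w_t-\mu_t|+\tfrac12|\mu_t|-2\delta\ \ge\ \tfrac18|w_t|+\delta .
\end{align*}
Since $|w_t|\le C$, this can continue for only $O(\log(1/\delta))=O(\sqrt k)$ steps. The switch is therefore high by time $2k$, and \eqref{eq:contract} applies.
\end{proof}

\subsection{Final proof of Theorem \ref{thm:main}}

\textbf{The network.}
Apply Lemma~\ref{lem:encoding}. For each $p_i$, each $q_i$ and each coordinate of each $b_\omega$, include one solver from Proposition~\ref{prop:solver}, after an affine rescaling of the target. Their projected $y$-coordinates give bounded estimates $\hat p_i\ge0$, $\hat q_i\ge0$ and $\hat b_\omega$. Include the bias \eqref{eq:bias} and one coordinate $\zeta_i$ with update \eqref{eq:switch} for each switch. Finally, update the $j$th output coordinate to
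\begin{equation}\label{eq:output}
\Bigl[\ \min_\omega\Bigl\{\hat b_{\omega,j}+\sum_i|\zeta_i-2\omega_i\hat s_i|\Bigr\}\Bigr]_R ,
\end{equation}
where $R$ bounds all coordinates of all $b_\omega$. The result is a globally Lipschitz network $g$. By \eqref{eq:E2}, if the estimates are exact and $\zeta_i=2\omega_is_i(x)$ for all $i$, then the output \eqref{eq:output} is $b_\omega(x)$.

\textbf{Attracting fixed points.}
At any fixed point, the solvers are at equilibrium and $\theta=0$. These conditions define an invariant set, on which each switch evolves by \eqref{eq:ideal}. At an attracting fixed point, every $\zeta_i$ must therefore be an allowed value.

Conversely, take a fixed point at which all $\zeta_i$ are allowed values. On a small neighborhood, the solver errors and the bias remain small and tend to zero uniformly. A switch with $s_i(x)>0$ is strictly high or strictly low at the fixed point, so \eqref{eq:contract} keeps it there and gives uniform convergence. When $s_i(x)=0$, the inequality \eqref{eq:contract} holds unconditionally. The fixed point is thus attracting. Together with \eqref{eq:E1}, this proves (R1).

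\textbf{Convergence and rate.}
Choose $c_2$ smaller than the constants $c$ of the finitely many solvers, and put $\delta=\exp(-c_2\sqrt k\,)$. Let $z_0$ be Gaussian and $k$ large. By Proposition~\ref{prop:solver}(2), with probability at least $1-C\delta^{1/8}$, all estimates are within $\delta/3$ of their limits for $t\ge k$, $|\theta_0|\ge\delta^{1/8}$, and all switches start in $[-2^k,2^k]$.

The initial values of the switches are independent of the solvers and the bias. We can therefore apply Lemma~\ref{lem:switch} conditionally on the latter. With probability at least $1-C\delta^{1/8}$, there is an allowed pattern $\omega$ such that
\[
|y_t-b_\omega(x)|\le C\sqrt\delta\qquad\text{for all }t>9k.
\]
The output is bounded for $t\ge1$, and no constant depends on $x$. Taking $k=\lfloor t/10\rfloor$ gives $\err_t(g)\le C\exp(-c\sqrt t\,)$.

For a fixed $x$ and all large $k$, each $s_i(x)$ is either zero or greater than $\sqrt\delta$. On the same event, the entire state then converges to an attracting fixed point. Letting $k\to\infty$ shows that this happens almost surely, which is (R2). \qed

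\section{Proof of Theorem \ref{thm:lower}}

Let $L$ be the Lipschitz constant of $g$, and put $\kappa=1/\alpha$. In a plain model, every solution is a fixed point.

(1) Each $y$ with $|y|\le1$ belongs to $\cF_\alpha(x)$ for an input with $|x|=|y|^\kappa$. Hence
\[
|g(y,0)-y|=|g(y,0)-g(y,x)|\le L|y|^\kappa .
\]
At the input $0$ the origin is attracting, so orbits starting near it stay in the region $L|y|^{\kappa-1}\le1/2$. There $|y_{t+1}|\ge|y_t|(1-L|y_t|^{\kappa-1})$, which gives $|y_{t+1}|^{1-\kappa}\le|y_t|^{1-\kappa}+C$. On a small annulus of initial states we obtain $|y_t|\ge c\,t^{-1/(\kappa-1)}=c\,t^{-\alpha/(1-\alpha)}$.

(2) The double well has a fold at $y_*=1/\sqrt3$ and $x_*=8/(3\sqrt3)$, and its only local minimizer at $x_*$ is $-2/\sqrt3$. Each $y$ slightly greater than $y_*$ is a local minimizer at the input $4y-4y^3=x_*+O((y-y_*)^2)$. As in (1), $|g(y,x_*)-y|\le C(y-y_*)^2$. For small $c$, an orbit starting in $(y_*,y_*+c/t)$ thus remains in $(y_*,y_*+2c/t)$ for $t$ steps. This event has probability of order $1/t$, and on it the error exceeds $1$.

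(3) Run the inputs $0$ and $x$ from the same initial state. Their states at time $t$ differ by at most $2L^t|x|$. Therefore $2\err_t\ge|x|^\alpha-2L^t|x|$. Choose $|x|^{1-\alpha}=L^{-t}/4$. \qed

\section{Proof of Theorem \ref{thm:upper}}

Put $\kappa=1/\alpha$ and $D(y,x)=\dist(y,\cF(x))$. We may assume $H>0$. We construct a flow that decreases a regularized distance to $\cF(x)$ and strictly expands a weighted volume away from $\cF(x)$.

\subsection{A subharmonic potential}

Define
\[
\rho(y,x)=\min\Bigl\{\bigl(|y-a|^\kappa+(2H)^\kappa|x-x'|\bigr)^{1/\kappa}:\ x'\in K,\ a\in\cF(x')\Bigr\}.
\]
The minimum exists because the graph of $\cF$ is compact. The function $\rho$ is $1$-Lipschitz in $y$, and $\rho^\kappa$ is $(2H)^\kappa$-Lipschitz in $x$. Clearly $\rho\le D$. A minimizing pair $(x',a)$ has $H|x-x'|^\alpha\le D/2$, so
\begin{equation}\label{eq:sites}
\dist(a,\cF(x))\le D/2,\qquad D/2\le|y-a|\le\rho\le D .
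\end{equation}

Fix $x$, and put $u=\rho^{-p}$ on $\R^m\setminus\cF(x)$, where $p$ is large. Until $p$ is fixed below, constants do not depend on it. For $b\ge0$, let $h(y)=(|y-a|^\kappa+b)^{-p/\kappa}$ and $\vartheta=|y-a|^\kappa/(|y-a|^\kappa+b)$. Direct differentiation gives
\[
\Delta h=\frac{p\,\vartheta\,h}{|y-a|^2}\bigl(p\vartheta-\kappa(1-\vartheta)+2-m\bigr).
\]
On the ball of radius $\rho(y)/p$ about a point $y$, the function $u$ is the supremum of those functions $h$ whose pairs $(x',a)$ are minimizing somewhere in the ball. By \eqref{eq:sites}, each of them satisfies $\vartheta\ge c$, $|\cdot-a|\le C\rho(y)$ and $h\ge c\rho(y)^{-p}$ throughout the ball. For large $p$, each thus has $\Delta h\ge cp^2\rho(y)^{-p-2}$ there. A continuous supremum preserves a constant lower bound on the Laplacian. Hence
\begin{equation}\label{eq:subharmonic}
\Delta u\ge cp^2\rho^{-p-2}\qquad\text{in the sense of distributions.}
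\end{equation}

\subsection{Construction of the dynamics}

Let $\varphi_\sigma$ be a standard nonnegative mollifier of radius $\sigma$. For $0<\sigma\le2\rho(y)/p$, put
\[
\bar u(y,\sigma)=(u*\varphi_\sigma)(y),\qquad w=\bar u^{-1/p}.
\]
The function $w$ is a power mean of $\rho$ over a small ball. For large $p$ we therefore have $|w-\rho|\le\sigma$, $|\nabla_yw|\le2$ and $|\partial_\sigma w|\le2$. By the contraction principle, the equation $r=w(y,r/p)$ has a unique solution $r(y,x)\in[\rho/2,2\rho]$. It is smooth in $y$ off $\cF(x)$, and
\[
\nabla r=\frac{\nabla_yw}{1-\partial_\sigma w/p},\qquad|\nabla r|\le4.
\]
Let $J=\nabla_y\bar u(y,\sigma)$, evaluated at $\sigma=r/p$. This is a negative multiple of $\nabla r$.

On the averaging ball, $|\nabla u|\le Cp\rho^{-p-1}$. Since $\|\partial_\sigma\varphi_\sigma\|_{L^1}\le C/\sigma$, we get $|\partial_\sigma\nabla_y\bar u|\le Cp^2\rho^{-p-2}$ at $\sigma=r/p$. With \eqref{eq:subharmonic},
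\begin{equation}\label{eq:divergence}
\dv J=\Delta_y\bar u+\tfrac1p\nabla r\cdot\partial_\sigma\nabla_y\bar u\ge(cp^2-Cp)\rho^{-p-2}\ge\rho^{-p-2}
\end{equation}
once $p=p(m,\alpha)$ is large. Fix this $p$. Set
\[
\psi(r)=\frac{r^\kappa}{1+r^{\kappa-1}},\qquad W=\frac{r^{-p-1}}{\psi(r)},\qquad V=\frac JW,
\]
and put $V=0$ on $\cF(x)$. Let $\Phi_t$ be the flow of $V(\cdot,x)$, and let $g(\cdot,x)=\Phi_1$.

\subsection{Joint Lipschitz regularity}

Differentiating the mollifier gives $|V|\le C\psi(\rho)$ and $|\nabla_yV|\le C\psi(\rho)/\rho\le C$. So $V$ is globally Lipschitz in $y$.

Now compare two inputs $x,x'$ at the same $y$, and put $\epsilon=|x-x'|$. Suppose first that $\epsilon\le c_1\rho(y,x)^\kappa$ for a small constant $c_1$. On the averaging balls, the relative change of $u$ is $O(\epsilon\rho^{-\kappa})$. By the contraction defining $r$, the same holds for $r$. Placing the derivative on the mollifier shows that $J$ changes by $O(\epsilon\rho^{-\kappa}\rho^{-p-1})$. Therefore
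\[
|V(y,x)-V(y,x')|\le C\epsilon\rho^{-\kappa}\psi(\rho)\le C\epsilon .
\]
If instead $\epsilon>c_1\rho(y,x)^\kappa$, then $\rho^\kappa\le C\epsilon$ at both inputs, and the same bound follows from $|V|\le C\rho^\kappa$. By Gr\"onwall's inequality, $g$ is jointly Lipschitz.

\subsection{Final proof of Theorem \ref{thm:upper}}

Let $a_0\in\cF(x)$, and let $y\ne a_0$ be close to $a_0$. For $y'$ in the averaging ball about $y$, \eqref{eq:sites} places every minimizing point $a$ within $|y'-a_0|/2$ of $a_0$. Thus $\langle y'-a,\,y-a_0\rangle>0$. At almost every $y'$, the gradient $\nabla u(y')$ is a negative multiple of such a vector $y'-a$. Hence $\langle V(y,x),\,y-a_0\rangle<0$, and $a_0$ is attracting.

The function $r$ is nonincreasing along the flow. For $R\ge2$ and $0<\delta\le1$, let
\[
S=\{y_0:\ |y_0|\le R,\ r(\Phi_ty_0)\ge\delta\}.
\]
Up to time $t$, orbits from $S$ remain in $\{\delta\le r\le CR\}$. On that set, \eqref{eq:divergence} gives
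\[
\dv(WV)\ge c\,W\psi(r)/r\ge c\,\delta^{\kappa-1}W.
\]
By Liouville's formula,
\[
\int_{\Phi_t(S)}W\ge\exp(ct\delta^{\kappa-1})\int_SW .
\]
The volume of $\{\delta\le r\le CR\}$, and the values of $W$ and $1/W$ on it, are at most $(R/\delta)^C$. Consequently
\begin{equation}\label{eq:tail}
|S|\le(R/\delta)^C\exp(-ct\delta^{\kappa-1}).
\end{equation}
Letting $t\to\infty$ shows that $r\to0$ along almost every orbit. Since $\cF(x)$ is a finite set of attracting fixed points, almost every orbit converges to one of them. There can then be no other attracting fixed point, so $g$ represents $\cF$.

Finally, monotonicity of $r$ gives $D(y_t,x)\le C(1+|y_0|)$. Take $R=t$ in \eqref{eq:tail} and use the Gaussian tail bound for $|y_0|>t$. This yields
\[
\err_t\le C\delta+(t/\delta)^C\exp(-ct\delta^{\kappa-1})+C\exp(-t).
\]
For $\alpha<1$ and large $t$, choose $\delta=(C_3\log t/t)^{1/(\kappa-1)}$ with $C_3$ large. For $\alpha=1$, choose $\delta=\exp(-c_3t)$ with $c_3$ small. The remaining values of $t$ are covered by increasing $C$. \qed

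\end{document}
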